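# Stationary Mean Field Equilibria Need Not Describe the Long Run of Large Finite Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stationary equilibria of discounted mean field games serve as predictions for the long-run behaviour of large populations. The prediction seems safest when all dynamic equilibria converge to the same stationary distribution. We show that it can fail even then. We construct a continuous time game with three states, two actions, constant positive transition rates and smooth rewards in which every dynamic mean field equilibrium, from every initial distribution, converges to one distribution $m^*$. Yet for large $N$ every exact Nash equilibrium of the $N$-player game with observable states avoids a fixed neighbourhood of $m^*$: at each time after a fixed initial period, this neighbourhood has probability exponentially small in $N$. Moreover, the empirical distribution keeps random fluctuations of order one forever, although there is no common noise. The same holds on an open set of games, with convergence to $m^*$ replaced by convergence into a small ball. Three states are necessary: with two states and positive rates, the invariant laws of symmetric stationary Markov equilibria concentrate on the stationary mean field equilibria.

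## 1 Introduction

The mean field games of Lasry and Lions (2007) and Huang et al. (2006) replace a large finite population by a continuum. Applications often make a second simplification and consider only stationary equilibria. For continuous time games with finite state and action space, Neumann (2020a) proves that stationary equilibria exist in mixed strategies and gives tools to compute all of them. One of her reasons for concentrating on them is that dynamic equilibria often converge to them. Neumann (2020b) asks explicitly whether they adequately describe what agents do.

Without strategic decisions the two simplifications are compatible. If all trajectories of the mean field equation converge to one point, then the invariant laws of the $N$-particle systems concentrate at that point (Benaïm and Le Boudec, 2011). For games one usually shows instead that the mean field strategy is an approximate Nash equilibrium. This does not tell us whether any actual equilibrium of the finite game behaves as predicted. We therefore ask the question in its most favourable form. *If all dynamic mean field equilibria converge to the same distribution $m^*$, is there at least one sequence of $N$-player Nash equilibria, with initial conditions of our choice, that stays close to $m^*$ in the long run?*

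We consider games with positive transition rates in which the players observe each other's states. With two states the answer is yes (Theorem 4.1). Our main result, Theorem 5.1, shows that with three states and two actions the answer is no. In our example, for large $N$:

- Every Nash equilibrium, from every initial condition, avoids a fixed neighbourhood of $m^*$ at each time $t\ge3$, up to an exponentially small probability. This includes asymmetric and history-dependent equilibria.
- No dynamic mean field equilibrium, and no mixture of them, is a limit of Nash equilibria.
- In every Nash equilibrium and at every date, the future of the empirical distribution has a conditional variance that is bounded below independently of $N$.

These three properties survive all uniformly small perturbations of the rates, the rewards and the discount factor.

In the example, states 1 and 2 are technologies with network effects. A player risks almost nothing by using technology 2, and she loses much if the others leave her behind with technology 1. A tiny probability of a rush towards technology 2 therefore makes her join it. Next to a configuration where the players rush, a few random jumps start the rush with a probability that does not depend on $N$. An induction over order $N$ layers of configurations then carries the rush to a neighbourhood of $m^*$. This induction has no counterpart in the continuum. There the players in state 3 foresee any rush and counteract it, and an energy function shows that only $m^*$ remains in the long run.

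The results concern exact Nash equilibria. The stationary equilibrium of the example is in mixed strategies, and we do not claim that its dynamic equilibria are unique. The proof needs a very small parameter, and we have not optimized any constant.

### 1.1 Related Literature

Stationary equilibria are justified as approximate equilibria by Weintraub et al. (2008) and Adlakha et al. (2015). Convergence of exact equilibria on a finite horizon is known for finite state games whose master equation has a regular solution (Bayraktar and Cohen, 2018; Cecchin and Pelino, 2019). Tangpi and Zhang (2026) treat open-loop equilibria of displacement monotone ergodic games.

Without such assumptions, two kinds of discrepancy are known. First, the $N$-player games may select only some of the mean field equilibria, or mixtures of them (Cecchin et al., 2019; Hajek and Livesay, 2019; Nutz et al., 2020; Daudin et al., 2026). Second, if deviations can be detected and punished, some Nash equilibria have other limits (Doncel et al., 2019; Cardaliaguet and Rainer, 2020). In our example the selection is empty, and the discrepancy concerns every Nash equilibrium.

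The closest general result is due to Lacker (2020). For diffusion models he shows that limits of closed-loop equilibria are *weak* mean field equilibria, whose flows are random and need not be mixtures of ordinary equilibria. Lacker and Le Flem (2023) and Djete (2023) obtain weak equilibria as limits of approximate Nash equilibria. Thus endogenous aggregate uncertainty is possible. We show that it can be unavoidable for exact equilibria and that it can last forever. That idiosyncratic shocks may generate aggregate risk was observed by Jovanovic (1987).

Our proofs use several known ideas. The interaction of states 1 and 2 is a version of the perfect foresight dynamics of Matsui and Matsuyama (1995), and our energy function modifies the Hamiltonian used for these dynamics by Hofbauer and Sorger (1999). The induction is a contagion argument in the spirit of Frankel and Pauzner (2000) and Burdzy et al. (2001), who use exogenous aggregate shocks, and of Lagunoff and Matsui (1997). Lemma 3.3 is a simple case of the change of measure argument of Lacker (2020). Hajek and Livesay (2019) have a version of it for Markov equilibria with two states.

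### 1.2 Organization of the Paper

Section 2 describes the mean field game and the $N$-player game. Section 3 derives optimality conditions for both and identifies deterministic limits. Section 4 treats two states. Section 5 states and proves the main theorem.

## 2 The Model

We follow Neumann (2020a). The state space $\mathcal S=\{1,\dots,S\}$ and the action space $\mathcal A$ are finite. A *game* $\Gamma=(Q,r,\beta)$ consists of conservative generators $(Q_{ija}(m))_{i,j}$ for $a\in\mathcal A$ and $m\in\mathcal P(\mathcal S)$, reward rates $r$, and a discount factor $\beta\in(0,1)$. A player in state $i$ who uses the mixed action $\alpha\in\mathcal P(\mathcal A)$ jumps to $j$ at rate $Q_{ij}(\alpha,m)=\sum_a\alpha_aQ_{ija}(m)$ and earns $r_i(\alpha,m)$ per unit of time.

**Assumption 1.** The rates $Q_{ija}(m)$ are Lipschitz continuous in $m$ and strictly positive for $i\ne j$. The rewards $r_i(\alpha,m)$ are jointly continuous, and concave in $\alpha$.

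All games in this paper satisfy Assumption 1. In Neumann's model, and in our example, $r_i(\alpha,m)=\sum_a\alpha_ar_{ia}(m)$. We admit concave rewards in order to cover regularized games as well. The distance between two games is
$$|\beta-\beta'|+\max_{i\neq j,\,a}\|Q_{ija}-Q'_{ija}\|_\infty+\|r-r'\|_\infty .$$

A strategy in the mean field game is a measurable map $(i,t)\mapsto\pi_i(t)\in\mathcal P(\mathcal A)$. Given a flow $m:[0,\infty)\to\mathcal P(\mathcal S)$ and an initial law $\xi_0$, the law of a player using $\pi$ solves $\dot\xi_j=\sum_i\xi_iQ_{ij}(\pi_i,m)$. Her reward is
$$J_{\xi_0}(\pi,m)=\int_0^\infty e^{-\beta t}\sum_i\xi_i(t)\,r_i(\pi_i(t),m(t))\,dt .$$

**Definition 2.1.** A *dynamic mean field equilibrium* is a pair $(m,\pi)$ such that
$$\dot m_j=\sum_i m_iQ_{ij}(\pi_i,m),\qquad j\in\mathcal S, \tag{1}$$
and $\pi$ maximizes $J_{m(0)}(\cdot,m)$. It is *stationary* if $m$ and $\pi$ are constant in time and $\pi$ maximizes $J_{\xi_0}(\cdot,m)$ for every $\xi_0$.

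For linear rewards, dynamic equilibria exist for every initial distribution (Doncel et al., 2019), and stationary equilibria exist (Neumann, 2020a).

In the $N$-player game, $X=(X^1,\dots,X^N)$ is the canonical jump process on $\mathcal S^N$, in which one coordinate jumps at a time. Its filtration is $(\mathcal F_t)$, and $M_t=\frac1N\sum_k\delta_{X^k_t}$ is the empirical distribution, with components $M_t(i)$. The law of $X_0$ is arbitrary. A strategy of player $k$ is a predictable process $\alpha^k$ with values in $\mathcal P(\mathcal A)$. She jumps from $i=X^k_{t-}$ to $j\neq i$ with intensity $Q_{ij}(\alpha^k_t,M_{t-})$ and receives
$$\mathbb E\int_0^\infty e^{-\beta t}r_{X^k_t}(\alpha^k_t,M_t)\,dt .$$

**Definition 2.2.** A *Nash equilibrium* is a strategy profile from which no player has a profitable deviation. A *symmetric stationary Markov equilibrium* is a profile $\alpha^k_t=\alpha(X^k_{t-},M_{t-})$ that is a Nash equilibrium for every initial law.

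Symmetric stationary Markov equilibria exist for every $N$ by the usual application of Kakutani's theorem (cf. Fink, 1964). We use three standard facts on point processes (Jacod, 1975; Brémaud, 1981).

**(F1)** Given the initial law, each profile determines a unique law of $X$, and these laws are equivalent on every $\mathcal F_t$. Suppose two profiles differ only for one player and only after time $t$. Then the density on $\mathcal F_{t+T}$ has conditional second moment at most $e^{CT}$ given $\mathcal F_t$, where $C$ depends only on $\Gamma$.

**(F2)** Up to its initial value, every martingale is a sum of integrals of predictable processes against the compensated counting processes of the jumps.

**(F3)** For affine $\varphi$, the process $\varphi(M)$ is the integral of a drift plus a martingale. For $T,\delta>0$, the conditional probability that this martingale moves by more than $\delta$ within time $T$ after a stopping time is at most $2e^{-cN}$. Here $c>0$ depends only on $\varphi$, $T$, $\delta$ and an upper bound for the rates.

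## 3 The Individual Control Problem

We begin with the mean field game. Write
$$H_i(\alpha,m,V)=r_i(\alpha,m)+\sum_jQ_{ij}(\alpha,m)V_j .$$

**Lemma 3.1.** *For every continuous flow $m$ there is a unique bounded solution $V$ of*
$$\beta V_i-\dot V_i=\max_\alpha H_i(\alpha,m,V),\qquad i\in\mathcal S. \tag{2}$$
*A solution $(m,\pi)$ of (1) is a dynamic mean field equilibrium if and only if*
$$\pi_i(t)\in\operatorname*{argmax}_\alpha H_i(\alpha,m(t),V(t))\quad\text{for all } i\text{ and almost all } t. \tag{3}$$
*If the flow of a dynamic equilibrium is constant, then it is the distribution of a stationary equilibrium.*

*Proof.* Let $\Lambda$ bound all $|Q_{iia}|$. The bounded solutions of (2) are the fixed points of
$$V\mapsto\Big(\int_t^\infty e^{-(\beta+\Lambda)(s-t)}\big[\max_\alpha H_i(\alpha,m(s),V(s))+\Lambda V_i(s)\big]ds\Big)_{i,t},$$
which is a contraction in the supremum norm. For any strategy $\pi'$ with law $\xi$, differentiating $e^{-\beta t}\xi\cdot V$ gives
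$$\xi_0\cdot V(0)-J_{\xi_0}(\pi',m)=\int_0^\infty e^{-\beta t}\sum_i\xi_i\big[\max_\alpha H_i(\alpha,m,V)-H_i(\pi_i',m,V)\big]dt .$$
The rates are positive, so $\xi_i(t)>0$ for $t>0$. Hence optimality is equivalent to (3), for any $\xi_0$.

If $m$ is constant, then so is $V$. The sets of maximizers are convex and closed. Thus the constant strategy $\int_0^1\pi(t)\,dt$ satisfies (1) and (3). ∎

Now fix a Nash equilibrium of the $N$-player game. Let $W^k$ be the right-continuous version of the continuation reward
$$W^k_t=\mathbb E\Big[\int_t^\infty e^{-\beta(s-t)}r_{X^k_s}(\alpha^k_s,M_s)\,ds\Bigm|\mathcal F_t\Big].$$
Apply (F2) to the martingale $e^{-\beta t}W^k_t+\int_0^te^{-\beta s}r_{X^k_s}(\alpha^k_s,M_s)\,ds$. Let $e^{-\beta t}Z^k_t(j)$ be the integrand for the jumps of player $k$ to $j$. Then $W^k_{t-}+Z^k_t(j)$ is her continuation reward if she jumps to $j$ at time $t$. It includes all reactions of the other players, which we never assume to be small. Below, "a.e." refers to $dt\otimes\mathbb P$.

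**Lemma 3.2.**

*(a) Almost surely, $W^k_t$ is at least the conditional expected reward of any strategy that player $k$ could use from time $t$ on.*

*(b) Suppose that almost surely $(t,X_t,W^k_t)$ lies in a given Borel set for all $t$. Then a.e., for every $j\ne X^k_{t-}$, the triple $(t,X^{k\to j}_{t-},W^k_{t-}+Z^k_t(j))$ lies in this set as well. Here $X^{k\to j}$ is $X$ with the $k$-th coordinate replaced by $j$. In particular, $|Z^k_t(j)|\le2\|r\|_\infty/\beta$.*

*(c) Writing $i=X^k_{t-}$, the action $\alpha^k_t$ maximizes a.e. the function*
$$\Phi_t(\alpha)=r_i(\alpha,M_{t-})+\sum_{j\ne i}Q_{ij}(\alpha,M_{t-})Z^k_t(j).$$

*Proof.* If (a) failed, player $k$ would gain by switching at time $t$ on the event where it fails.

The set where (b) fails for $j$ is predictable, and almost surely it contains no jump of player $k$ to $j$. The intensity of these jumps therefore integrates to zero over this set. Since the intensity is positive, the set is null. The same argument bounds the integrands for the jumps of the other players.

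For (c), let player $k$ deviate to $\alpha'$. By (F1) the representation of $W^k$ holds pathwise under the new law $\mathbb P'$. As functions of the path, only her own intensities have changed. Her gain is therefore
$$\mathbb E'\int_0^\infty e^{-\beta t}\big[\Phi_t(\alpha'_t)-\Phi_t(\alpha^k_t)\big]dt .$$
If (c) failed, some $\alpha$ in a countable dense subset of $\mathcal P(\mathcal A)$ would satisfy $\Phi_t(\alpha)>\Phi_t(\alpha^k_t)$ on a predictable set of positive measure. By (F1), playing $\alpha$ on this set and $\alpha^k$ elsewhere would be profitable. ∎

Next we show that the empirical distribution can be asymptotically deterministic only along a mean field equilibrium.

**Lemma 3.3.** *Consider Nash equilibria with $N_n\to\infty$ players, times $t_n\geq0$ and events $B_n\in\mathcal F_{t_n}$ of positive probability. Let $m$ be a continuous flow with*
$$\mathbb E\Big[\int_0^T|M_{t_n+s}-m(s)|\,ds\Bigm|B_n\Big]\to0\quad\text{for every }T. \tag{4}$$
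*Then $m$ is the flow of a dynamic mean field equilibrium.*

*Proof.* We count time from $t_n$ and write $\mathbb E_n=\mathbb E[\,\cdot\mid B_n]$. The flows $m^n(s)=\mathbb E_nM_s$ are uniformly Lipschitz, so they converge to $m$ locally uniformly. Define $\pi^n_i(s)\in\mathcal P(\mathcal A)$ by
$$m^n_i(s)\,\pi^n_i(s)=\frac1{N_n}\sum_k\mathbb E_n\big[\mathbf 1_{\{X^k_s=i\}}\alpha^k_s\big].$$
Along a subsequence, $\pi^n$ converges weakly in $L^2_{\rm loc}$ to a strategy $\pi$.

By (4), replacing $M_s$ by $m(s)$ in the rates and rewards causes an error $o(1)$ in all time integrals. Since $Q$ is linear in the action, Dynkin's formula for $m^n$ yields (1) in the limit. Let $\bar J_n$ be the players' average continuation reward under $\mathbb E_n$. Jensen's inequality and the weak upper semicontinuity of concave integral functionals give
$$\limsup_n\bar J_n\le J_{m(0)}(\pi,m).$$

Let $\pi'$ be any mean field strategy, and let player $k$ switch to it on $B_n$. By (F1) and the Cauchy–Schwarz inequality, (4) remains true after this deviation, uniformly in $k$. By Gronwall's lemma her reward is then $J_{\xi^k}(\pi',m)+o(1)$, where $\xi^k$ is the law of her state at time $t_n$ given $B_n$. The function $J$ is linear in the initial law, and the $\xi^k$ average to $m^n(0)$. Averaging the Nash inequalities over $k$ gives
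$$\liminf_n\bar J_n\ge J_{m(0)}(\pi',m).$$
Thus $\pi$ is optimal. ∎

## 4 Games with Two States

Under a symmetric stationary Markov equilibrium, $M$ is an irreducible finite Markov chain. We denote its invariant law by $\nu^N$. With two states, the cut criterion makes this chain reversible, and this suffices for a positive answer.

**Theorem 4.1.** *Let $S=2$ and let Assumption 1 hold. Let $K\subseteq\mathcal P(\mathcal S)$ be a compact set that contains no stationary equilibrium distribution. Then $\nu^N(K)\to0$ for every sequence of symmetric stationary Markov equilibria.*

*Proof.* The chain $M$ is a birth and death chain, so its generator $\mathcal L$ is self-adjoint in $L^2(\nu^N)$. Start it in $\nu^N$ and put $\varphi(m)=m_1$. The jumps of $\varphi(M)$ have size $1/N$ and total rate $O(N)$. Hence
$$\mathbb E\big(\varphi(M_s)-\varphi(M_0)\big)^2=2\langle\varphi,(I-e^{s\mathcal L})\varphi\rangle\le2s\langle\varphi,-\mathcal L\varphi\rangle\le Cs/N .$$
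Suppose that $\nu^N(K)\ge\delta>0$ along a subsequence. Then there are states $m^N\in K$ of the chain with
$$\mathbb E\Big[\int_0^\infty e^{-s}\big(\varphi(M_s)-\varphi(M_0)\big)^2ds\Bigm|M_0=m^N\Big]\le\frac{C}{\delta N}.$$
Let $m\in K$ be a limit point of the $m^N$. By Lemma 3.3 the constant flow $m$ belongs to a dynamic equilibrium. By Lemma 3.1 it is a stationary equilibrium distribution, a contradiction. ∎

The theorem applies in particular to the consumer choice model of Neumann (2020a).

## 5 Games with Three States

The rest of the paper is devoted to the following theorem. We write $\operatorname{Var}(M_s\mid B)$ for the sum of the conditional variances of the components of $M_s$.

**Theorem 5.1.** *There is a game $\Gamma^*$ with three states, two actions, constant positive transition rates and smooth rewards $r_{ia}(m)$, and there is a distribution $m^*$, with the following properties.*

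*(i) For every $\delta>0$ there are a time $T_\delta$ and a neighbourhood of $\Gamma^*$ such that every dynamic mean field equilibrium of every game in this neighbourhood satisfies $|m(t)-m^*|\le\delta$ for all $t\ge T_\delta$. In particular, all dynamic equilibria of $\Gamma^*$ converge to $m^*$ uniformly, and $m^*$ is its unique stationary equilibrium distribution.*

*Furthermore, there are an open neighbourhood $U$ of $m^*$ and a neighbourhood $\mathcal G$ of $\Gamma^*$ such that each game in $\mathcal G$ has constants $c,L,N_0>0$ with the following properties. For all $N\ge N_0$, every initial law, every Nash equilibrium and every $t\ge0$:*

*(ii) $\mathbb P(M_{t+3}\in U\mid\mathcal F_t)\le e^{-cN}$ almost surely.*

*(iii) $\int_t^{t+L}\operatorname{Var}(M_s\mid B)\,ds\ge c$ for every $B\in\mathcal F_t$ of positive probability.*

### 5.1 A Technology Choice Model

Let $\mathcal S=\{1,2,3\}$ and $\mathcal A=\{\text{stay},\text{change}\}$. States 1 and 2 are two technologies and state 3 is an outside activity. The game depends on a small parameter $\rho>0$. We put
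$$\beta=\rho,\qquad\eta=\rho^4,\qquad\epsilon=\rho^6,\qquad\mu=2\rho+\epsilon,\qquad\kappa=1+\rho+2\epsilon,\qquad\lambda=\kappa+\rho .$$
Constants in $O(\cdot)$ are absolute. We first fix $\rho$ so small that the finitely many inequalities below hold, and then we take $N$ large.

The off-diagonal transition rates are
$$Q^{\rm stay}=\begin{pmatrix}\cdot&\epsilon&\rho\\ \epsilon&\cdot&\rho\\ \epsilon&\rho/2&\cdot\end{pmatrix},\qquad Q^{\rm change}=\begin{pmatrix}\cdot&1+\epsilon&\rho\\ 1+\epsilon&\cdot&\rho\\ \epsilon&3\rho/2&\cdot\end{pmatrix}.$$
Let $m^*=(\frac14,\frac14,\frac12)$. We describe a distribution $m$ by
$$x=m_1-\tfrac14\in[-\tfrac14,\tfrac34],\qquad y=1000\,(m_3-\tfrac12),\qquad z=y-x .$$
Choose smooth nondecreasing functions $f,g:\mathbb R\to\mathbb R$ such that

- $f(y)=y$ for $|y|\le12$, and $|f|\le13$;
- $g=-\epsilon$ on $(-\infty,-\frac12]$ and $g=1$ on $[\frac1{64},\infty)$, and $g(z)=0$ exactly for $z=0$.

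The rewards of $\Gamma^*$ are
$$r_{1a}(m)=-g(z),\qquad r_{2a}(m)=0,\qquad r_{3a}(m)=\eta\big(12\mu x+Q_{32a}\,f(y)\big).$$
Thus technology 1 becomes worse as it loses users, and it is never better than technology 2 by more than $\epsilon$.

All rewards vanish at $m^*$, so every strategy is optimal there. The distribution $m^*$ is invariant if the players change with probabilities $0$, $\rho-2\epsilon$ and $\frac12-\epsilon/\rho$ in states 1, 2 and 3. Hence it is a stationary equilibrium distribution.

### 5.2 The Mean Field Equilibria

We first classify the solutions that exist for all positive and negative times.

**Lemma 5.2.** *Let $(m,\pi,V)$ solve (1), (2) and (3) for $\Gamma^*$ on the whole real line, with $V$ bounded. Then $m\equiv m^*$.*

*Proof.* Put
$$p=V_2-V_1,\qquad q=(V_3-V_2)/\eta,\qquad w=p^-/\eta,$$
where $p^\pm=\max(\pm p,0)$. Let $v(t)\in[\rho/2,3\rho/2]$ be the rate from 3 to 2 under $\pi_3(t)$. Equation (2) reads
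$$\begin{aligned}
\beta V_1-\dot V_1&=-g(z)+p^++\epsilon p+\rho(V_3-V_1),\\
\beta V_2-\dot V_2&=p^--\epsilon p+\rho(V_3-V_2),\\
\beta V_3-\dot V_3&=12\eta\mu x+\eta v\,(f(y)-q)+\epsilon(V_1-V_3).
\end{aligned}$$
By (3), the rate $v$ maximizes $v\,(f(y)-q)$. Taking differences gives
$$\dot p=\lambda p-g(z),\qquad\dot q=\mu(q-12x)-v\,(f(y)-q)+w. \tag{5}$$
From (1) and (3) we obtain
$$\dot y=500(\rho-v-\epsilon)-(\rho+v+\epsilon)y \tag{6}$$
and, on the set $\{p\ne0\}$,
$$\dot x=\epsilon-\kappa m_1+(1-m_3)\mathbf 1_{\{p<0\}}. \tag{7}$$
Since $p$ is bounded,
$$p(t)=\int_0^\infty e^{-\lambda s}g(z(t+s))\,ds .$$
Hence $-\epsilon\le p\le1$ and $0\le w\le\rho^2$.

*Step 1: $y\equiv q$.* Write the second equation in (5) as $\dot q=(\mu+v)(q-\bar q)$, where
$$\bar q=\frac{12\mu x-w+vf(y)}{\mu+v}.$$
Since $|12x|\le9$, $w\le\mu$ and $v\le\mu$, we have $|\bar q|\le11.5$. If $|q|$ ever exceeded $11.5$, it would grow without bound. Therefore $|q|\le11.5$ and $|\dot q|\le92\rho$. In particular, $f(y)-q$ has the sign of $y-q$.

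If $y>q$, then $v=3\rho/2$ and $y>-12$, so (6) gives $\dot y\le-200\rho$. If $y<q$, then $v=\rho/2$ and $y<12$, so $\dot y\ge200\rho$. Thus $|y-q|$ decreases at rate at least $100\rho$ wherever it is positive. If it were positive at some time, it would be unbounded in the past. Hence $y\equiv q$, and (5) becomes
$$\dot y=\mu(y-12x)+w,\qquad|y|\le12,\qquad|\dot y|\le92\rho. \tag{8}$$

*Step 2: $p>0$ implies $y>-2$, and $p<0$ implies $y<2$.* Let $T=1/(92\rho)$. If $y(t)\le-2$, then $y\le-1$ and hence $z\le-\frac12$ on $[t,t+T]$. For small $\rho$ this gives
$$\lambda p(t)\le-\epsilon(1-e^{-\lambda T})+e^{-\lambda T}<0 .$$
If $y(t)\ge2$, then $z\ge\frac14$ on $[t,t+T]$, and $\lambda p(t)\ge1-e^{-\lambda T}-\epsilon>0$.

*Step 3: a sign condition.* On the open set $\{p\ne0\}$ we may differentiate (7) and (8):
$$\ddot x=-\kappa\dot x-\tfrac1{1000}\mathbf 1_{\{p<0\}}\dot y,\qquad\ddot y=\mu\dot y-12\mu\dot x+\dot w .$$
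Therefore
$$b:=\lambda\dot z+\ddot z-\dot w=\big(\lambda+\mu+\tfrac1{1000}\mathbf 1_{\{p<0\}}\big)\dot y-(\rho+12\mu)\dot x .$$
Here $\dot y=2\rho(y-12x)+O(\rho^2)$ and $\rho+12\mu=25\rho+O(\rho^2)$.

If $p>0$, then $\dot x=-m_1+O(\rho)$. With $x=m_1-\frac14$ and Step 2 we get
$$b/\rho=2y+6+m_1+O(\rho)\ge1 .$$
If $p<0$, then $\dot x=m_2+O(\rho)$. With $x=\frac14-m_2-\frac y{1000}$ and Step 2 we get
$$b/\rho=2.002\,(1.012\,y-3+12m_2)-25m_2+O(\rho)\le-1 .$$
In both cases $pb\ge\rho|p|$.

*Step 4: the energy.* Define
$$E=p\,(\dot y-\epsilon+\kappa m_1)+p^-(1-m_3)+\frac{(p^-)^2}{2\eta}+\int_0^zg(s)\,ds .$$
By (8), this is a bounded Lipschitz function of time. On $\{p\ne0\}$ the first two terms add up to $p\dot z$ by (7). Using $p^-\dot w=-p\dot w$, we find on this set
$$\dot E=(\lambda p-g(z))\dot z+p\ddot z+p^-\dot w+g(z)\dot z=pb\ge\rho|p| .$$
At almost every point of $\{p=0\}$ we have $\dot p=0$, hence $z=0$ by (5), and hence $E=0$. So $\dot E=0$ almost everywhere on this set. Consequently $\dot E\ge\rho|p|$ almost everywhere on $\mathbb R$.

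It follows that $p$ is integrable. Both $p$ and $\dot p$ are Lipschitz, so both tend to zero as $t\to\pm\infty$. By (5) the same holds for $z$, and then for $E$. Since $E$ is nondecreasing, $E\equiv0$. Thus $p\equiv0$, $w\equiv0$ and $z\equiv0$. Now (8) reads $\dot y=-11\mu y$, whose only bounded solution on $\mathbb R$ is zero. Hence $x\equiv y\equiv0$. ∎

*Proof of Theorem 5.1 (i).* Suppose the claim fails for some $\delta$. Then there are games $\Gamma_n\to\Gamma^*$, dynamic equilibria $(m^n,\pi^n)$ of $\Gamma_n$, and times $t_n\to\infty$ with $|m^n(t_n)-m^*|>\delta$.

Shift time by $t_n$. The flows $m^n$ and the functions $V^n$ from Lemma 3.1 are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge locally uniformly on $\mathbb R$ to some $(m,V)$, and $\pi^n$ converges weakly in $L^2_{\rm loc}$ to some $\pi$. Equations (1) and (2) pass to the limit in integrated form. On every bounded interval,
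$$\int H_i(\pi_i^n,m,V)\,dt\to\int\max_\alpha H_i(\alpha,m,V)\,dt ,$$
so concavity in $\alpha$ yields (3). Since $|m(0)-m^*|\ge\delta$, this contradicts Lemma 5.2. ∎

### 5.3 The Nash Equilibria

Let $\Gamma$ be any game at distance at most $\rho^7$ from $\Gamma^*$, and fix a Nash equilibrium of its $N$-player game. Whatever the players do, the following bounds hold:

- each player jumps at total rate at most $2$;
- the drift of $y(M)$ is at most $2000\rho$ in absolute value;
- the drift of $z(M)$ is at most $2$ in absolute value.

Put $\gamma=\rho^{7/2}$ and
$$D^k_t=\mathbb E\Big[\int_t^\infty e^{-\beta(s-t)}\mathbf 1_{\{X^k_s=1,\ z(M_s)\ge1/64\}}\,ds\Bigm|\mathcal F_t\Big].$$
The next lemma says that the other players can hardly punish a player outside state 1, and that they can hardly reward anybody.

**Lemma 5.3.** *Almost surely, $W^k_t\ge-\gamma$ for all $t$ with $X^k_t\ne1$. Moreover, $W^k_t\le\gamma-D^k_t$ almost surely for each $t$.*

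*Proof.* In $\Gamma$ we have $\beta\ge\rho/2$, $|r_2|+|r_3|=O(\rho^5)$ and
$$-2\le r_1\le O(\rho^5)-\mathbf 1_{\{z\ge1/64\}}.$$
This gives the upper bound.

Let a player outside state 1 adopt the strategy that changes in state 1 and stays otherwise. She enters state 1 at rate at most $2\epsilon$ and leaves it at rate at least $1$. At any later time she is therefore in state 1 with probability at most $2\epsilon$, so her reward is at least $-O(\rho^4)\ge-\gamma$. Lemma 3.2 (a) and right-continuity give the lower bound. ∎

Fix $t_0\ge0$ and define
$$\ell(t,m)=y-\frac x{16}-\frac{t-t_0}{1000},\qquad R(h)=\{(t,m):t\ge t_0,\ \ell(t,m)>h\}.$$
A single jump changes $\ell$ by at most $\Delta=(1000+\frac1{16})/N$. A jump from 1 to 3 increases it by exactly $\Delta$. From $y-\frac x{16}=z+\frac{15}{16}x$ and $x\le\frac34$ we obtain
$$t\ge t_0,\quad\ell(t,m)\ge-\tfrac17,\quad z<\tfrac1{32}\qquad\Longrightarrow\qquad m_1\ge\tfrac1{16},\quad t\le t_0+900. \tag{9}$$

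We call $R(h)$ *infected* if almost surely, for all $k$ and $t$,
$$X^k_t=1\ \text{ and }\ (t,M_t)\in R(h)\qquad\Longrightarrow\qquad W^k_t\le-2\gamma .$$
Inside an infected set the players rush to technology 2.

**Lemma 5.4.** *Let $R(h)$ be infected. Then a.e. on $\{(t,M_t)\in R(h+\Delta)\}$, each player in state 1 stays with probability at most $\rho$, and each player in state 2 changes with probability at most $\rho$. In particular, the drift of $M_t(1)$ is at most $-M_t(1)+3\rho$ there.*

*Proof.* We use Lemma 3.2 (b) together with Lemma 5.3 and the definition of infection.

If player $k$ is in state 1, then $W^k_{t-}\le-2\gamma$ and $W^k_{t-}+Z^k_t(2)\ge-\gamma$. Hence $Z^k_t(2)\ge\gamma$.

If she is in state 2, then $W^k_{t-}\ge-\gamma$. Her jump to state 1 would keep the population in $R(h)$, so $W^k_{t-}+Z^k_t(1)\le-2\gamma$. Hence $Z^k_t(1)\le-\gamma$.

Let $j$ be the other technology. Since $|Z^k_t|\le8/\rho$ and $\Gamma$ is within $\rho^7$ of $\Gamma^*$, the function in Lemma 3.2 (c) has the form
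$$\Phi_t(\alpha)=\alpha_{\rm change}\,Z^k_t(j)+(\text{a term independent of }\alpha)+O(\rho^6).$$
A maximizer therefore gives the worse action a probability of at most $O(\rho^6)/\gamma\le\rho$. ∎

The central step is that infection spreads by one layer.

**Lemma 5.5.** *Let $N$ exceed a sufficiently large absolute constant, and let $h-\Delta\ge-\frac18$. If $R(h)$ is infected, then so is $R(h-\Delta)$.*

*Proof.* Fix $k$ and $t\ge t_0$. We argue conditionally on $\mathcal F_t$, on the event that $X^k_t=1$ and $\ell(t,M_t)>h-\Delta$. We show that $D^k_t\ge c_0\rho^3$ with an absolute constant $c_0>0$.

Let $\hat{\mathbb P}$ be the law under which player $k$ does not jump on $(t,t+1000]$, while all other intensities remain the same functions of the path. Its density with respect to $\mathbb P$ is the indicator that she does not jump, multiplied by the exponential of her integrated intensity. Thus
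$$\frac{d\hat{\mathbb P}}{d\mathbb P}\le e^{2000}\,\mathbf 1_{\{X^k=1\text{ on }[t,t+1000]\}}. \tag{10}$$
In particular, the conclusion of Lemma 5.4 on the players' actions also holds under $\hat{\mathbb P}$. We work under this law and put
$$\tau=\inf\{s\ge t:z(M_s)\ge\tfrac1{32}\}.$$

*Step 1: noise carries the population into the infected set.* As long as $z<\frac1{32}$ and $\ell\ge-\frac17$, jumps from 1 to 3 occur at rate at least $N\rho/40$ by (9). All jumps together occur at rate at most $2N$. So with probability at least $e^{-2}\rho/40\ge\rho/300$, the next jump comes within time $1/N$ and leads from 1 to 3.

We use this up to three times, stopping if $\tau$ is reached. Three such jumps raise $\ell$ by $3\Delta$, and the elapsed time lowers it by less than $\Delta/2$. Hence there is a stopping time $\sigma\le\min(\tau,t+3/N)$ such that, with probability at least $(\rho/300)^3$,
$$\sigma=\tau\qquad\text{or}\qquad\ell(\sigma,M_\sigma)>h+\tfrac32\Delta .$$

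*Step 2: the rush continues.* Consider the second case with $\sigma<\tau$. Let $\sigma'$ be the first time after $\sigma$ at which $\ell\le h+\Delta$. By (9), $\min(\sigma',\tau)\le t+900$. Between $\sigma$ and $\min(\sigma',\tau)$, Lemma 5.4 and (9) show that the drift of $\ell(s,M_s)$ is at least
$$-2000\rho+\frac1{16}\Big(\frac1{16}-3\rho-\frac1N\Big)-\frac1{1000}\ge\frac1{400}.$$

Let $\vartheta=10^{-6}$. We have $e^{-\vartheta u}\le1-\vartheta u+\vartheta^2$ for $|u|\le1$. On this time interval, the drift of $\exp(-\vartheta\ell/\Delta)$ is therefore at most its value multiplied by
$$-\frac{\vartheta}{400\Delta}+2N\vartheta^2\le0 .$$
So this process is a supermartingale. To reach $\sigma'$ it must grow by a factor of at least $e^{\vartheta/2}$. By optional stopping, we have $\tau<\sigma'$, and thus $\tau\le t+900$, with conditional probability at least $1-e^{-\vartheta/2}$.

*Step 3: player $k$ is left behind.* The drift of $z(M)$ is at least $-2$. By (F3), for large $N$, we have $z(M_s)\ge\frac1{64}$ throughout $[\tau,\tau+\frac1{256}]$ with conditional probability at least $\frac12$.

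Combining the three steps with (10) and $\beta\le1$ yields
$$D^k_t\ge e^{-3000}\Big(\frac\rho{300}\Big)^3\frac{1-e^{-\vartheta/2}}{512}=:c_0\rho^3 .$$
For small $\rho$ this is at least $3\gamma$, so $W^k_t\le-2\gamma$ by Lemma 5.3. Almost surely this holds for all $k$ and all rational $t$. By right-continuity it then holds for all $t$. ∎

The bound $-2\gamma$ is the same in the hypothesis and the conclusion of Lemma 5.5. This is why the lemma can be iterated over order $N$ layers.

*Proof of Theorem 5.1 (ii).* For large $n$ the set $R(-\frac18+n\Delta)$ is empty, hence infected. By Lemma 5.5 and induction, $R(-\frac18)$ is infected.

If $s\in[t_0,t_0+3]$ and $y\ge-\frac1{16}$, then for large $N$
$$\ell(s,m)\ge-\tfrac1{16}-\tfrac3{64}-\tfrac3{1000}>-\tfrac18+\Delta .$$
By Lemma 5.4, the drift of $M_s(1)$ on $[t_0,t_0+3]$ is therefore at most $-M_s(1)+\frac1{100}$ whenever $y(M_s)\ge-\frac1{16}$. Define
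$$U=\{m:\ m_1>\tfrac18,\ y>-\tfrac1{32}\},$$
which is an open neighbourhood of $m^*$.

Consider the event that the martingale parts of $M(1)$ and $y(M)$, started at $t_0$, stay within $\frac1{100}$ of zero up to time $t_0+3$. By (F3), its complement has conditional probability at most $e^{-cN}$ for large $N$.

Suppose that this event occurs and that $y(M_{t_0+3})>-\frac1{32}$. Then on the whole interval
$$y(M_s)\ge-\tfrac1{32}-\tfrac2{100}-6000\rho\ge-\tfrac1{16}.$$
Subtracting the martingale part from $M(1)$ thus leaves an absolutely continuous function $\psi$ with $\psi(t_0)\le1$ and $\dot\psi\le-\psi+\frac2{100}$. Hence
$$M_{t_0+3}(1)\le e^{-3}+\tfrac3{100}<\tfrac18 .$$
So $M_{t_0+3}\notin U$ on this event. Since $t_0$ was arbitrary, (ii) holds for every game within distance $\rho^7$ of $\Gamma^*$. ∎

### 5.4 Aggregate Fluctuations Persist

Choose $\delta>0$ such that $U$ contains all distributions within distance $2\delta$ of $m^*$. Let $\mathcal G$ consist of the games that lie within distance $\rho^7$ of $\Gamma^*$ and in the neighbourhood given by (i) for this $\delta$. Put $T=\max(T_\delta,3)$.

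*Proof of Theorem 5.1 (iii).* Suppose the claim fails for a game in $\mathcal G$. Then for every $n$ there are a Nash equilibrium with $N_n\ge n$ players, a time $t_n$ and an event $B_n\in\mathcal F_{t_n}$ of positive probability such that
$$\int_0^n\operatorname{Var}(M_{t_n+s}\mid B_n)\,ds<\frac1n .$$
The flows $s\mapsto\mathbb E[M_{t_n+s}\mid B_n]$ are uniformly Lipschitz. Along a subsequence they converge locally uniformly to a flow $m$, which then satisfies (4).

By Lemma 3.3, $m$ belongs to a dynamic mean field equilibrium. By (i), $|m(s)-m^*|\le\delta$ for $s\ge T$. For these $s$, however, (ii) gives
$$\mathbb E\big[|M_{t_n+s}-m(s)|\bigm|B_n\big]\ge\delta(1-e^{-cN_n}).$$
This contradicts (4). ∎

**Corollary 5.6.** *For every game in $\mathcal G$ the following holds.*

*(a) For $N\ge N_0$, the invariant law of every symmetric stationary Markov equilibrium satisfies $\nu^N(U)\le e^{-cN}$ and has variance at least $c/L$. In contrast, all stationary equilibrium distributions lie in $U$.*

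*(b) Every limit in law, as $N\to\infty$, of empirical flows of Nash equilibria gives probability zero to the set of dynamic mean field equilibrium flows.*

*Proof.* For (a), start the game in its invariant law and apply (ii) and (iii). The last sentence of (a) follows from (i).

For (b), the jumps of $M$ vanish as $N\to\infty$. Hence a limit in the Skorokhod topology has continuous paths, and $M_T$ converges in law to its value at time $T$. Since $U$ is open, (ii) shows that this value lies outside $U$ almost surely. Every dynamic mean field equilibrium, however, has $m(T)\in U$. ∎

**Remark 5.7.** The set $\mathcal G$ contains the games obtained from $\Gamma^*$ by adding a sufficiently small positive multiple of the entropy of the mixed action to the rewards. Their Hamiltonians have a unique maximizer. So the phenomenon does not depend on the multiplicity of maximizers that is typical of finite action spaces.
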